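# From Contraction Metrics to Smooth Adaptive Tracking for Time-Invariant Systems with Matched Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction metrics allow adaptive controllers to be designed without an explicit control Lyapunov function. The price is a minimizing geodesic, which is recomputed online and can jump as the state moves. This work shows that the geodesic can be traded for one scalar controller state. The setting is a smooth time-invariant control-affine system with a full-column-rank input matrix, a uniformly bounded time-invariant control contraction metric, and matched, linearly parameterized uncertainty. For each smooth, bounded, feasible trajectory, the system extended by one integrator is shown to have a smooth time-varying control Lyapunov function. This gives a smooth adaptive controller that tracks the trajectory globally. The integrator cannot always be omitted, and for semiglobal set-point control the systems that need it are identified exactly. Smooth time-periodic state feedback suffices if and only if the linearization passes a rank test at some equilibrium or the equilibria form a manifold diffeomorphic to Euclidean space. This criterion always holds when the input vector fields are Killing fields of the metric.

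## I. Introduction

A direct adaptive controller is usually derived from a smooth control Lyapunov function (CLF), whose gradient drives the parameter estimate [5]. Such functions are hard to find unless the system has a special form. Contraction analysis [2] studies infinitesimal displacements instead. It leads to control contraction metrics (CCMs), which are found by convex optimization and certify that every feasible trajectory can be tracked [3], [4].

Lopez and Slotine [1] brought CCMs into adaptive control by using the Riemannian energy in place of the CLF, and later considered unmatched uncertainty [6]. They argue that the differential construction applies to more systems than explicit ones, and they name the online geodesic as its main drawback. The drawback is not only computational. Minimizing geodesics need not be unique, so the energy need not be differentiable, and the feedback of [3] is defined only almost everywhere. It is therefore natural to ask whether a CCM guarantees a smooth CLF and, if it does not, what must be added.

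Existing ways around the geodesic leave this question open. The dynamic realization in [7] carries an entire path as its state. Dynamic extension is used in [8] for tracking, with emphasis on necessary conditions. Explicit policies such as those in [9] require the differential gain to be a Jacobian, which the CCM condition does not provide.

**Statement of contributions:** This work treats time-invariant systems with a full-column-rank input matrix and a uniformly bounded time-invariant CCM.

- For each smooth bounded trajectory, one auxiliary state suffices for smooth global tracking and for a smooth CLF, whatever the dimensions of the system (Theorem 1).
- For set points, a necessary and sufficient condition is given for semiglobal stabilization with no auxiliary state (Theorem 2). It always holds under the stronger CCM conditions used in [1] (Corollary 1). It fails for a system with four states, so the count in Theorem 1 is optimal.
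- Both results yield smooth adaptive controllers for matched uncertainty (Theorem 3).

Several ingredients are borrowed. Using the squared velocity as a Lyapunov function is Krasovskii's method; see [11] for its use in control. Reading the CCM controller as a chain of local controllers follows [10]. Time-varying feedback that first gathers states near a curve goes back to Coron [12], and the problem of uniting local and global controllers to [13]. The obstruction in Theorem 2 is the classical restriction on domains of attraction [14]. The dimension count in Lemma 5 is modeled on Stallings' engulfing argument [15].

## II. Problem Formulation & Preliminaries

Consider

$$\dot x=f(x)+B(x)\left[u-\varphi(x)^\top\theta\right],\tag{1}$$

with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, unknown constant $\theta\in\mathbb R^p$, and smooth ($C^\infty$) $f$, $B$, $\varphi$. The nominal system is

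$$\dot x=f(x)+B(x)u.\tag{2}$$

**Assumption 1.** The columns $b_1,\dots,b_m$ of $B(x)$ are linearly independent for every $x$, and $m\ge1$.

A *bounded trajectory* is a smooth solution $(x_d,u_d)$ of (2) on $[0,\infty)$ with both components bounded. The goal is to track a given bounded trajectory with a smooth controller that has as few states as possible. As in [1, Definition 1], the controller may be constructed for that trajectory.

The following known results are used. Manifolds are smooth and have no boundary, $\cong$ means diffeomorphic, and isotopies are smooth and compactly supported.

**(F1)** Let $N$ be a contractible $m$-manifold. Then $N\times\mathbb R\cong\mathbb R^{m+1}$, and $N\cong\mathbb R^m$ if $m\le2$. If $m=3$, every compact subset of $N$ lies in a handlebody. See [15], [16] and [17, Proposition 2.1 and its proof]. The case $m=3$ uses Perelman's proof of the Poincaré conjecture.

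**(F2)** For $d\ge4$, every smooth properly embedded ray in $\mathbb R^d$ is carried to a straight ray by a diffeomorphism of $\mathbb R^d$ [18].

**(F3)** Two equally oriented embeddings of the closed $d$-ball in a connected oriented $d$-manifold differ by an isotopy of the manifold [19, Ch. 8].

**(F4)** If every compact subset of an $m$-manifold lies in an open set diffeomorphic to $\mathbb R^m$, then the manifold is diffeomorphic to $\mathbb R^m$ (Brown–Stallings; see [14], [20]).

**(F5)** If $e=0$ is uniformly globally asymptotically stable for a smooth time-varying system, there is a smooth $V$ with

$$a_1(\|e\|)\le V\le a_2(\|e\|),\qquad \dot V\le-a_3(\|e\|),\tag{3}$$

where $a_1,a_2\in\mathcal K_\infty$ and $a_3$ is continuous and positive definite [21]. If the system is $T$-periodic and $e=0$ is only locally asymptotically stable, there is a smooth proper $V\ge0$ on the basin in $(\mathbb R/T\mathbb Z)\times\mathbb R^n$ that vanishes exactly at $e=0$ and has $\dot V<0$ elsewhere [22].

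Transversality, isotopy extension and elementary Morse theory are used freely.

## III. Review of Contraction Metrics

The differential dynamics of (2) are $\dot\delta_x=A(x,u)\delta_x+B(x)\delta_u$, where $A=\frac{\partial f}{\partial x}+\sum_i\frac{\partial b_i}{\partial x}u_i$. For a metric $M(x)$ let

$$S(x,u)=\partial_{f+Bu}M+A^\top M+MA+2\lambda M.$$

**Assumption 2.** There are $\lambda>0$ and a smooth symmetric $M(x)$ with $0\prec\alpha_1I\preceq M\preceq\alpha_2I$ such that, for all $x,u,\delta_x$,

$$B^\top M\delta_x=0\implies\delta_x^\top S(x,u)\delta_x\le0.\tag{4}$$

This is the CCM condition of [1, Theorem 1]. The *stronger CCM conditions* also require each $b_i$ to be a Killing field:

$$\partial_{b_i}M+\frac{\partial b_i}{\partial x}^{\!\top}M+M\frac{\partial b_i}{\partial x}=0.\tag{5}$$

Assumptions 1 and 2 are in force throughout. Condition (5) is used only in Corollary 1. Put

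$$R=\sqrt{\alpha_2/\alpha_1},\qquad P=B(B^\top MB)^{-1}B^\top M,\qquad \Pi=I-P.$$

Thus $\Pi$ is the $M$-orthogonal projection onto $H(x)=\ker B^\top M$. Define a differential gain and a local tracking law by

$$K(x,u)=-(B^\top MB)^{-1}B^\top S\left(I-\tfrac12P\right),\qquad \ell(x;\bar x,\bar u)=\bar u+K(\bar x,\bar u)(x-\bar x).$$

The next lemma records two consequences of (4) in the form needed here. They are essentially contained in [3].

**Lemma 1.** *Fix $\mu\in(0,\lambda)$.*

*(a) Each compact subset of $\mathbb R^{n+m}$ has a tracking radius $\epsilon\in(0,1/R]$ with the following property. If a trajectory $(\bar x,\bar u)$ stays in the set and $\|x(t_0)-\bar x(t_0)\|\le\epsilon$, then $u=\ell(x;\bar x,\bar u)$ gives*

$$\|x(t)-\bar x(t)\|\le Re^{-\mu(t-t_0)}\|x(t_0)-\bar x(t_0)\|.$$

*(b) Let $(\bar x,\bar u)$ be a bounded trajectory and $\rho>0$. For each $t_0$ there is a smooth family of trajectories $(X,U)(t;a)$, defined for $t\ge t_0$ and $\|a-\bar x(t_0)\|\le\rho$, with*

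$$X(t_0;a)=a,\qquad\|X(t;a)-\bar x(t)\|\le R\rho\,e^{-\mu(t-t_0)}.$$

*It equals $(\bar x,\bar u)$ when $a=\bar x(t_0)$. Its values lie in a compact set independent of $t_0$. On intervals $[t_0,t_0+T]$, its $a$-derivatives are bounded independently of $t_0$.*

*Proof.* See Appendix.

## IV. Adaptive Control without Geodesics

### A. Overview

The metric is first used to retract the state space onto the manifold of equilibria. This retraction leads to a global tracking controller with one auxiliary state, and then to an exact criterion for set-point control with none. Adaptation is added last.

### B. The Equilibrium Manifold

Let

$$u_0=-(B^\top MB)^{-1}B^\top Mf,\qquad g=f+Bu_0=\Pi f,$$

and let $\Phi_t$ be the flow of $g$. The set $\Sigma=\{x:g(x)=0\}$ consists of all states that a constant input can hold at rest.

**Lemma 2.** *The set $\Sigma$ is a nonempty, contractible, properly embedded $m$-manifold. Along $\Phi_t$,*

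$$\tfrac{d}{dt}\,g^\top Mg\le-2\lambda\,g^\top Mg.\tag{6}$$

*As $t\to\infty$, $\Phi_t$ converges locally uniformly to a smooth retraction $\pi:\mathbb R^n\to\Sigma$ with*

$$D\pi\,g=0,\qquad\|x-\pi(x)\|^2\le g^\top Mg/(\alpha_1\lambda^2).$$

*At each $\sigma\in\Sigma$, $D\pi$ is the projection onto $T_\sigma\Sigma$ along $H(\sigma)$, so $D\pi B:\mathbb R^m\to T_\sigma\Sigma$ is invertible. Some column of $B(\sigma)$ fails to be tangent to $\Sigma$ if and only if*

$$\operatorname{rank}\begin{bmatrix}B(\sigma)&A(\sigma,u_0(\sigma))B(\sigma)\end{bmatrix}>m.\tag{7}$$

*Proof.* See Appendix.

From now on, $x^*$ is an arbitrary fixed point of $\Sigma$ and $u^*=u_0(x^*)$.

### C. Tracking with One Auxiliary State

Extend (2) by a scalar integrator:

$$\dot x=f(x)+B(x)u,\qquad\dot z=v.\tag{8}$$

**Lemma 3.** *There is a smooth feedback $(u,v)=k_0(x,z)$ that makes $(x^*,0)$ globally asymptotically stable for (8), with a smooth, proper, strict Lyapunov function $V_0$. On the ray $\{x^*\}\times(-\infty,0]$ it gives $u=u^*$ and $v\ge0$.*

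*Proof.* See Appendix.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $(x_d,u_d)$ be a bounded trajectory, and let $0<\lambda'<\lambda$. Write $e=(x-x_d,z)$. There is a smooth feedback $(u,v)=(k_u,k_z)(t,x,z)$ for (8), bounded on bounded sets uniformly in $t$, with the following property. For every $\rho>0$ there is $c_\rho$ such that*

$$\|e(t)\|\le c_\rho\,e^{-\lambda'(t-s)}\|e(s)\|\qquad\text{whenever }t\ge s\ge0,\ \|e(s)\|\le\rho.\tag{9}$$

*In particular, the closed loop has a smooth Lyapunov function $V(t,x,z)$ satisfying (3) globally.*

*Proof.* See Appendix.

*Remark 1.* The controller runs in cycles. States far from $x_d$ are gathered at $x^*$ and then escorted to $x_d$, while states near $x_d$ stay with it. By continuity, some states must do something in between. The auxiliary state confines these to a thin neighborhood of a curve and records their position along it. That one number tells the controller which trajectory of Lemma 1(b) to follow.

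### D. Set Points with No Auxiliary State

Where (7) holds, a slow motion along $\Sigma$ displaces the state slightly off $\Sigma$, in proportion to its speed. The system therefore remembers one component of its own velocity, which allows two groups of states to pass each other. It turns out that this is enough even if it happens near only one equilibrium.

**Definition 1.** A *maneuver* is a finite sequence of smooth laws $u=k(t,x)$ with $k(t,x^*)=u^*$, each applied to (2) for a finite time. For compact sets, write $C\rightsquigarrow C'$ if, for every neighborhood of $C'$ in $\mathbb R^n$, some maneuver carries $C$ into that neighborhood.

**Definition 2.** A *slide* is the final map of an isotopy of $\Sigma$ that keeps $x^*$ fixed. A *fold* is a smooth map $\Sigma\to\Sigma$ that changes only the first coordinate in some chart $\mathbb R^m\to\Sigma\setminus\{x^*\}$ and is the identity outside a compact subset of that chart. A fold need not be injective.

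**Lemma 4.** *Let $C\subset\Sigma$ be compact. Then $C\rightsquigarrow h(C)$ for every slide $h$. If $m\ge3$ and (7) holds at some point of $\Sigma$, the same is true for every fold $h$.*

**Lemma 5.** *If $m\ge3$ and (7) holds at some point of $\Sigma$, then $C\rightsquigarrow\{x^*\}$ for every compact $C\subset\Sigma$.*

*Proofs.* See Appendix.

**Theorem 2.** *Under Assumptions 1 and 2, the following are equivalent for any $x^*\in\Sigma$.*

*(i) For every $\rho>0$ and $\lambda'\in(0,\lambda)$ there are a smooth time-periodic feedback $u=k(t,x)$ for (2) and a constant $c$ such that*

$$\|x(t)-x^*\|\le c\,e^{-\lambda't}\|x(0)-x^*\|\qquad\text{whenever }t\ge0,\ \|x(0)-x^*\|\le\rho.$$

*(ii) For every compact set and every neighborhood of $x^*$, some smooth feedback $u=k(t,x)$ carries the set into the neighborhood at a common finite time.*

*(iii) The rank condition (7) holds at some point of $\Sigma$, or $\Sigma\cong\mathbb R^m$.*

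*Proof.* See Appendix.

**Corollary 1.** *Under Assumptions 1 and 2, condition (iii) holds if $m\le2$ or if the metric satisfies (5).*

*Proof.* See Appendix.

*Remark 2.* For constant $B$, condition (7) says that some $ad_fb_i$ leaves the span of $B$. It is a one-point version of the independence requirement in the extended matching assumption of [1].

### E. Matched Uncertainty

Let $\Gamma$ be symmetric and positive definite, and consider

$$u=k_u(t,x,z)+\varphi(x)^\top\hat\theta,\qquad\dot z=k_z(t,x,z),\qquad\dot{\hat\theta}=-\Gamma\varphi(x)B(x)^\top\nabla_xV(t,x,z).\tag{10}$$

This is the adaptation law of [1, Theorem 2], with a smooth gradient in place of the geodesic term $M(\gamma(1))\gamma_s(1)$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\theta\in\mathbb R^p$ be arbitrary.*

*(a) For a bounded trajectory, take $k_u,k_z,V$ from Theorem 1. Then the solution $(x_d,0,\theta)$ of (1), (10) is uniformly stable. Every solution is bounded and satisfies $x-x_d\to0$ and $z\to0$.*

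*(b) Suppose that (iii) holds, and let $\rho>0$. There are smooth time-periodic $k_u(t,x)$ and $V(t,x)$, the latter defined on the nominal basin, for which (10) without $z$ makes $(x^*,\theta)$ uniformly stable. Every solution with $\|x(0)-x^*\|\le\rho$ and arbitrary $\hat\theta(0)$ is bounded and satisfies $x\to x^*$.*

*Proof.* See Appendix.

### F. Offline/Online Computation

Online, (10) evaluates smooth functions and integrates $p+1$ differential equations. The trajectories of Lemma 1(b) enter only as functions of $(t,z)$ determined by the desired trajectory, so they are not controller states. The offline construction is an existence proof. It relies on (F1), (F2) and (F5), and no bound is claimed on its cost or on the overshoot.

## V. Illustrative Example

The Whitehead manifold $W$ is a contractible 3-manifold that is not homeomorphic to $\mathbb R^3$ [26]. It is known to occur as a slice of $\mathbb R^4$ [17, Remark 2.3]. A uniformly bounded metric requires the following quantitative form of that fact.

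**Proposition 1.** *There is a smooth $\eta:\mathbb R^4\to\mathbb R$ with $\eta^{-1}(0)\cong W$ such that $\|\nabla\eta\|$ is bounded above and bounded away from zero.*

*Proof.* See Appendix.

Let the three columns of $B$ be a smooth orthonormal frame of $\nabla\eta^\perp$. Such a frame exists because vector bundles over $\mathbb R^4$ are trivial. Set

$$f=-\frac{\eta\,\nabla\eta}{\|\nabla\eta\|^2},\qquad M=\nabla\eta\nabla\eta^\top+BB^\top.\tag{11}$$

The metric is uniformly bounded, and $\delta_x^\top M\delta_x=\delta_\eta^2+\|B^\top\delta_x\|^2$ with $\delta_\eta=\nabla\eta^\top\delta_x$. Every input gives $\dot\eta=-\eta$, so $\dot\delta_\eta=-\delta_\eta$. The second term has zero derivative whenever $B^\top M\delta_x=B^\top\delta_x=0$. Hence (4) holds with $\lambda=1$.

Here $\Sigma=\eta^{-1}(0)\cong W$, and $B$ is tangent to $\Sigma$ everywhere. By Theorem 2, no smooth time-varying state feedback makes any equilibrium uniformly globally asymptotically stable. The auxiliary state in Theorem 1 therefore cannot be removed in general.

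Now append $\dot x_5=-x_5+r(x)$, where $r$ is smooth, nonconstant on $\Sigma$, and satisfies $\|\nabla r\|^2\le\alpha_1$. The metric $\operatorname{diag}(M,1)$ satisfies (4) with $\lambda=1/2$. The new equilibrium manifold is the graph of $r$ over $\Sigma$, so it is still $W$. The inputs are no longer tangent to it, and Theorem 2 gives semiglobal stabilization with no auxiliary state.

## VI. Discussion

For the systems considered here, a contraction metric is at most one integrator away from a smooth CLF along any bounded trajectory. A search over smooth time-varying CLFs of the extended system (8) therefore misses no system certified by such a metric. For semiglobal set-point control, the integrator is needed only when the equilibrium manifold is invariant under all inputs and is not Euclidean. The stronger CCM conditions of [1] exclude this case.

This work does not decide whether (7) or (5) removes the auxiliary state for moving trajectories or for uniform global stabilization. It also does not treat time-varying systems or unmatched uncertainty.

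## Appendix

### Proof of Lemma 1

Since $MBK=-P^\top S(I-P/2)$, condition (4) gives

$$S+MBK+K^\top B^\top M=\Pi^\top S\,\Pi\preceq0.$$

(a) The error $e=x-\bar x$ obeys $\dot e=(A+BK)e+O(\|e\|^2)$, with the matrices evaluated at $(\bar x,\bar u)$. Hence

$$\tfrac{d}{dt}\,e^\top M(\bar x)e\le-2\lambda\,e^\top M(\bar x)e+O(\|e\|^3),$$

uniformly on the compact set. For small $e$, the right side is at most $-2\mu\,e^\top M(\bar x)e$.

(b) Let $\mathcal X$ be the closed ball about the origin of radius $\sup\|\bar x\|+R\rho$. Since $K$ is affine in $u$, there is $L$ with $\|K(x,u)\|\le L(1+\|u\|)$ for $x\in\mathcal X$. Let $\epsilon$ be the tracking radius of

$$\mathcal X\times\left\{u:1+\|u\|\le(1+\sup\|\bar u\|)\,e^{LR\rho}\right\},$$

and take an integer $N\ge\rho/\epsilon$. Put $(\xi_0,\nu_0)=(\bar x,\bar u)$. For $1\le i\le N$, let $\xi_i$ solve (2) with

$$\xi_i(t_0)=\bar x(t_0)+\tfrac iN\left(a-\bar x(t_0)\right),\qquad u=\nu_i:=\ell(\xi_i;\xi_{i-1},\nu_{i-1}).$$

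Induction on $i$ using (a) gives

$$\|\xi_i-\xi_{i-1}\|\le\tfrac{R\rho}{N}e^{-\mu(t-t_0)},\qquad1+\|\nu_i\|\le\left(1+\tfrac{LR\rho}{N}\right)(1+\|\nu_{i-1}\|),$$

so every $(\xi_i,\nu_i)$ stays in the compact set. Take $(X,U)=(\xi_N,\nu_N)$. Smoothness and the derivative bounds follow from smooth dependence on initial conditions and Gronwall's inequality. ∎

### Proof of Lemma 2

Because $B^\top Mg=0$ and $Dg=A(x,u_0)+B\,Du_0$, condition (4) with $\delta_x=g$ gives (6). The speed along $\Phi_t$ therefore decays exponentially. Thus $\Phi_t$ exists for all $t\ge0$ and converges locally uniformly to a continuous retraction $\pi$ onto $\Sigma$. Integrating the speed gives the bound on $\|x-\pi(x)\|$. As a retract of $\mathbb R^n$, the closed set $\Sigma$ is nonempty and contractible.

*The manifold.* Let $\sigma\in\Sigma$. Differentiating $g(x)=\Pi(x)[f(x)+B(x)u_0(\sigma)]$ at $\sigma$ gives

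$$G:=Dg(\sigma)=\Pi A(\sigma,u_0(\sigma)).$$

The range of $G$ lies in $H(\sigma)$. Since $f+Bu_0=0$ at $\sigma$, condition (4) gives

$$\delta^\top MG\delta\le-\lambda\,\delta^\top M\delta\qquad\text{for }\delta\in H(\sigma).\tag{12}$$

So $G$ is invertible on $H(\sigma)$, and $g$ is a section of the bundle $H$ transverse to zero. Therefore $\Sigma$ is an $m$-manifold with $T_\sigma\Sigma=\ker G$, and $e^{tG}$ converges to the projection onto $\ker G$ along $H(\sigma)$. The columns of $B$ are all tangent exactly when $\Pi AB=0$, which is the negation of (7).

*Smoothness.* Let $\mathcal B$ be a closed ball and $Q$ the closure of its forward orbit. Then $Q$ is compact and forward invariant. By (12), $e^{tG}$ is bounded uniformly over $t\ge0$ and $\sigma\in\Sigma\cap Q$. For any $\varepsilon>0$ there is thus $T$ with $\|D\Phi_T\|\le e^{\varepsilon T}$ on a neighborhood of $\Sigma\cap Q$. All orbits from $Q$ remain in that neighborhood after a common time. Hence $D\Phi_t$ grows subexponentially, uniformly on $Q$. Variation of constants and induction give the same for each higher derivative.

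Consequently $\partial_t\Phi_t=g\circ\Phi_t$ is $O(e^{-\lambda t})$ in $C^0(\mathcal B)$ and subexponential in $C^{2j}(\mathcal B)$. The interpolation inequality $\|\cdot\|_{C^j}^2\le c\|\cdot\|_{C^0}\|\cdot\|_{C^{2j}}$ shows that it decays exponentially in $C^j(\mathcal B)$. So $\Phi_t\to\pi$ with all derivatives, and $D\pi(\sigma)=\lim e^{tG}$. Finally, $\pi\circ\Phi_t=\pi$ gives $D\pi\,g=0$. ∎

### Proof of Lemma 3

There is a diffeomorphism $\psi:\Sigma\times\mathbb R\to\mathbb R^{m+1}$ that takes $\{x^*\}\times(-\infty,0]$ onto a straight ray from the origin. For $m\le2$, use $\Sigma\cong\mathbb R^m$. For $m\ge3$, use (F1) and (F2). Put

$$V_0(x,z)=g^\top Mg+\|\psi(\pi(x),z)\|^2.$$

By Lemma 2, $V_0$ is smooth and proper, and it vanishes only at $(x^*,0)$. Choose a smooth $\omega(x,z)\ge0$ that vanishes exactly on the ray, and define $k_0$ by

$$u=u_0-\omega B^\top\nabla_xV_0,\qquad v=-\partial_zV_0.$$

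Then

$$\dot V_0\le-2\lambda\,g^\top Mg-\omega\|B^\top\nabla_xV_0\|^2-(\partial_zV_0)^2.$$

On the ray, $u=u^*$, and $\partial_zV_0<0$ when $z<0$. Suppose that $\dot V_0=0$ at a point off the ray. Then $x\in\Sigma$, and invertibility of $D\pi B$ makes $(x,z)$ a critical point of $\|\psi\|^2$. The only such point is $(x^*,0)$, which lies on the ray. Hence $\dot V_0<0$ except at $(x^*,0)$. ∎

### Proof of Theorem 1

Fix $\mu\in(\lambda',\lambda)$. The feedback repeats a cycle of six stages, numbered 0 to 5. Stage $i$ has length $T_i$ and ends at time $t_i$. Every constant below is independent of the times at which the stages start. Every stage law returns $(u_d,0)$ at $(x_d,0)$, and is bounded and Lipschitz in $(x,z)$ on bounded sets, uniformly over cycles.

*Preparations.* Let $\chi$ denote a smooth cutoff with values in $[0,1]$, equal to 1 on the unit ball and 0 outside the ball of radius 2. Put

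$$\bar\ell(x;\bar x,\bar u)=u_0(x)+\chi(x-\bar x)\left[\ell(x;\bar x,\bar u)-u_0(x)\right],\qquad\ell_d=\bar\ell(x;x_d,u_d).$$

Lemma 1(a) also holds for $\bar\ell$, because $R\epsilon\le1$. Let $\beta:\mathbb R\to[0,1]$ be smooth, with $\beta(z)=0$ for $z\le0$ and $\beta(z)=1$ for $z\ge1$. Make the following choices in order.

1. Let $\Omega_0$ be a sublevel set of $V_0$ containing every point within distance 2 of the curve $(x_d,0)$.
2. Apply Lemma 1(b) to $(x^*,u^*)$ to obtain a trajectory $(X_*,U_*)$ with $X_*(t_1)=x_d(t_1)$. It is uniformly bounded and converges to $x^*$ at a uniform rate.
3. Let $\mathcal B$ be a closed ball containing the $x$-projection of $\Omega_0$ and every point within distance 2 of any such $X_*$. Let $Q$ be the closure of $\bigcup_{t\ge0}\Phi_t(\mathcal B)$. This set is compact, and it is forward invariant under every law with $u=u_0$ outside $\mathcal B$.
4. Apply Lemma 1(b) to $(x_d,u_d)$ to obtain trajectories $(X,U)(t;a)$ starting at time $t_3$ from all $a$ in a neighborhood of $Q$. Let $\epsilon_1$ be the tracking radius of a compact set containing their values and those of $(x_d,u_d)$.
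5. Let $k_1$ be the law $k_0$ written in the coordinate $N(z-4)$ in place of $z$, with $v$ scaled accordingly. Its equilibrium is $(x^*,4)$. Take $N$ so large that its solutions from $Q\times\{4\}$ stay in $\{z\ge3\}$.

None of these bounds depends on the stage lengths.

*The stages.* Let $T_1=1$ and use the following laws.

| Stage | $(u,v)$ |
|---|---|
| 0 | $k_0+\chi(e)\,[(u_d,0)-k_0]$ |
| 1 | $\big(\ell_d,\ -\kappa\,[z-4+4\chi((x-x_d)/r)]\big)$ |
| 2 | $\big((1-\beta(z))\,\ell_d+\beta(z)\,\bar\ell(x;X_*,U_*),\ 0\big)$ |
| 3 | $(1-\beta(z))(\ell_d,0)+\beta(z)\big[(1-\beta(z-2))(u_0,0)+\beta(z-2)k_1\big]$ |
| 4 | $\big(\bar\ell(x;X(t;a(z)),U(t;a(z))),\ 0\big)$ |
| 5 | $(\ell_d,\ -\mu z)$ |

The curve $a(z)$ is defined as follows. For $z\le2$, Stages 2 and 3 have $v=0$, and $u=u_0$ outside $\mathcal B$. Let $a(z)$ be the value of $x(t_3)$ for the solution that starts from $(x_d(t_1),z)$ at time $t_1$. It is constant on $[1,2]$, and it is extended by that constant to $z\ge2$. Then $a$ is smooth, takes values in $Q$, and equals $x_d(t_3)$ for $z\le0$. Once $T_2$ and $T_3$ are fixed, its derivative is uniformly bounded.

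*Stages 2 and 3.* Consider solutions that start at time $t_1$ in

$$Y=\big(\{x_d(t_1)\}\times[0,4]\big)\cup\big(Q\times\{4\}\big).$$

Those from $Q\times\{4\}$ remain there during Stage 2 and follow $k_1$ during Stage 3. Choose $T_3$ so that they end with $\|x-x^*\|\le\epsilon_1/4$.

Those from $\{x_d(t_1)\}\times[1,4]$ have $x=X_*$ during Stage 2. In Stage 3 the region $\{z\ge1\}$ is invariant, and the law is time-invariant there. By Lemma 3, it keeps the segment $\{x^*\}\times[1,4]$ forward invariant. Choose $T_2$ so large that $X_*(t_2)$ is close enough to $x^*$ for these solutions to stay within $\epsilon_1/4$ of the segment throughout Stage 3. In particular, $\|a(z)-x^*\|\le\epsilon_1/4$ for $z\ge1$.

Those from $\{x_d(t_1)\}\times[0,1]$ end exactly at $(a(z),z)$. All solutions from $Y$ are therefore uniformly bounded and satisfy $\|x-a(z)\|\le\epsilon_1/2$ at time $t_3$. By Gronwall's inequality there is $\delta>0$ such that all solutions starting within $\delta$ of $Y$ are uniformly bounded and satisfy

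$$\|x(t_3)-a(z(t_3))\|\le\epsilon_1.\tag{13}$$

*Stage 1.* Let a solution start this stage in $\Omega_0$, and take $2r\le\epsilon_1$. Then $x$ stays in $Q$, and $z(t_1)$ is within $O(e^{-\kappa})$ of $[0,4]$. If $\|x-x_d\|\le2r$ at some time during the stage, Lemma 1(a) gives $\|x(t_1)-x_d(t_1)\|\le2Rr$. Otherwise $\dot z=-\kappa(z-4)$ throughout, and $z(t_1)=4+O(e^{-\kappa})$. Choose $r$ small and $\kappa$ large so that the solution ends within $\delta$ of $Y$ in both cases.

*Stages 4 and 5.* In Stage 4, $z$ is constant. By (13) and Lemma 1, $x$ converges exponentially to $X(t;a(z))$, which converges exponentially to $x_d$. Choose $T_4$ so that $\|x(t_4)-x_d(t_4)\|\le\epsilon_1$. Stage 5 then multiplies $\|e\|$ by at most $Re^{-\mu T_5}$.

*Stage 0.* During Stages 1–5, all solutions just considered remain in a sublevel set $\{V_0\le c\}\supset\Omega_0$, with $c$ independent of $T_0$ and $T_5$. Using a cutoff in $V_0$, modify those stages outside this set so that they equal $k_0$ where $V_0\ge c+1$. Then $\Omega=\{V_0\le c+1\}$ is forward invariant in every stage. Stage 0 equals $k_0$ outside $\Omega_0$, so $T_0$ can be chosen to carry $\Omega$ into $\Omega_0$.

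*Closing the cycle.* Let a cycle start in $\Omega$ with error $e_0$. Since $e=0$ is a solution in every stage, Gronwall's inequality gives $\|e(t_4)\|\le L\|e_0\|$, with $L$ independent of $T_5$. Put $T=\sum_iT_i$. As $\mu>\lambda'$, the length $T_5$ can be chosen so that

$$LRe^{-\mu T_5}\le\tfrac12e^{-\lambda'T}.$$

Now replace each switch by a smooth convex interpolation of the two laws over the first $\tau$ units of time of the new stage. This changes the vector field by $O(\|e\|)$ for a total time $6\tau$ per cycle. By Gronwall's inequality, it changes the final state by $O(\tau)\|e_0\|$. For small $\tau$, each cycle of the resulting smooth feedback therefore multiplies $\|e\|$ by at most $e^{-\lambda'T}$ on $\Omega$.

The smooth feedback still equals $k_0$ outside $\Omega$. A solution with $\|e(s)\|\le\rho$ thus stays in a bounded set and begins a cycle in $\Omega$ after a time bounded in terms of $\rho$. Its error grows by a bounded factor during that time and within each cycle. This proves (9), and (F5) supplies $V$. ∎

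### Proof of Lemma 4

*Slides.* Let the isotopy be generated by $Y(\tau,\cdot)$, $0\le\tau\le1$, so that $Y(\tau,x^*)=0$. The map $D\pi B$ is invertible near $\Sigma$. For time $1/\varepsilon$ apply

$$u=u_0+\varepsilon(D\pi B)^{-1}Y(\varepsilon t,\pi(x)),$$

with the second term cut off away from $\Sigma$. By (6), solutions from $C$ have $g=O(\varepsilon)$, so they stay within $O(\varepsilon)$ of $\Sigma$. They also satisfy $\frac{d}{dt}\pi(x)=\varepsilon Y(\varepsilon t,\pi(x))$. Hence they end within $O(\varepsilon)$ of $h(C)$.

*Folds near one point.* Condition (7) is open, so it holds at some $\sigma_0\ne x^*$. Use coordinates $(s,y)$ centered at $\sigma_0$. Here $s$ is a chart coordinate of $\pi(x)$, and $y$ is the projection of $x-\pi(x)$ onto $H(\sigma_0)$ along $T_{\sigma_0}\Sigma$, written in an $M(\sigma_0)$-orthonormal basis. Locally, $\Sigma=\{y=0\}$. With a scalar input $\nu$ and $u=u_0+\nu(D\pi B)^{-1}\partial_{s_1}$, the dynamics are

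$$\dot s_1=\nu,\qquad\dot s_2=\dots=\dot s_m=0,\qquad\dot y=\mathcal G(s,y)y+b(s,y)\nu.$$

By (12), $\mathcal G+\mathcal G^\top\preceq-2\lambda I$ at the origin. By (7), the direction $\partial_{s_1}$ can be chosen so that $b(0,0)\ne0$. Rotate $y=(y_1,\zeta)$ so that only the first component $b^1$ of $b$ is nonzero at the origin. The feedback

$$\nu=\big(q-(\mathcal Gy)_1\big)/b^1$$

then gives $\dot y_1=q$.

For $q=0$, the remaining dynamics have the form $\dot\zeta=Z(s,y)\zeta+Z_1(s,y)y_1$; they are absent if $n=m+1$. At the origin, $Z$ is a principal block of $\mathcal G$, so $Z+Z^\top\preceq-\lambda I$ nearby. Freeze the coefficients at $(s,0)$. At the steady state $\zeta=-Z^{-1}Z_1y_1$, the input is $\nu=\gamma(s)y_1$ for a smooth function $\gamma$. This function does not vanish, because $\mathcal Gy+b\nu=0$ at the steady state and $\mathcal G$ is invertible. Fix a small open cube $\mathcal Q$ in $s$, not containing $x^*$, on which these statements hold.

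Let $h$ map $\mathcal Q$ smoothly into itself, change only $s_1$, and be the identity outside a compact subset. Define

$$\tau(s)=\int_{s_1}^{h_1(s)}\frac{d\xi}{\gamma(\xi,s_2,\dots,s_m)}.$$

First apply $q=\varepsilon\tau(s)$ for unit time. The solution from $(s^0,0)$ reaches

$$s=s^0+O(\varepsilon),\qquad y_1=\varepsilon\tau(s^0)+O(\varepsilon^2),\qquad\zeta=O(\varepsilon).$$

Then apply $q=0$ for time $1/\varepsilon$. In the variables $(s,y/\varepsilon)$ and the time $\varepsilon t$, this is a singular perturbation with a linear, uniformly exponentially stable boundary layer. Its reduced equation is $s_1'=\gamma(s)\tau(s^0)$, whose solution reaches $h(s^0)$ at time 1. By Tikhonov's theorem [23, Theorem 11.1], the final state tends to $(h(s^0),0)$ uniformly as $\varepsilon\to0$.

The reduced paths that move lie in a compact subcube. Cut off $\nu$ outside a neighborhood of that subcube in $\mathbb R^n$. Points of $\Sigma$ where $h$ is the identity have $\nu=0$ and stay at rest. Thus $C\rightsquigarrow h(C)$.

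*General folds.* By continuous dependence on initial conditions, $\rightsquigarrow$ is transitive. Given a fold, take a closed ball in its chart that contains its support and the image of its support. Apply (F3) in the connected manifold $\Sigma\setminus\{x^*\}$. This gives a slide that carries the ball into $\mathcal Q$ and acts, in the two charts, as a dilation, composed if necessary with a reflection of the last coordinate. Conjugating the fold by this slide gives a map of the type just treated. ∎

### Proof of Lemma 5

Besides transitivity, the proof uses the following consequence of Definition 1. If $C\rightsquigarrow C_i$ for all $i$ and every neighborhood of $C'$ contains some $C_i$, then $C\rightsquigarrow C'$.

Call a subset of $\Sigma$ *$k$-thin* if it is covered by $\{x^*\}$ and countably many smooth images of manifolds of dimension at most $k$. A $(-1)$-thin set is contained in $\{x^*\}$. It suffices to reach a compact $(m-2)$-thin set and then to lower $k$ by one at a time.

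*Step 1: Reaching codimension two.* If $m=3$, then by (F1) the set $C\cup\{x^*\}$ lies in the interior of a handlebody. Slides shrink the handlebody toward a finite graph through $x^*$.

Let $m\ge4$. Choose a proper nonnegative Morse function with a minimum at $x^*$, and a Morse–Smale gradient for it. The ascending manifolds of the critical points of index $m-1$ and $m$ form a closed, locally finite graph $\Lambda$ that misses $x^*$. A contractible manifold of dimension at least two has one end, so $C$ may be enlarged to have connected complement.

Move the finitely many vertices of $\Lambda$ in $C$ out of $C$ by a slide. Then $\Lambda\cap C$ is covered by finitely many compact subarcs of edges, with endpoints outside $C$. Since $\Sigma$ is simply connected, each subarc is homotopic, with fixed ends, to an arc in $\Sigma\setminus C$. In dimension at least four, generic such homotopies are isotopies that avoid each other, the rest of $\Lambda$, and $x^*$. By isotopy extension, a slide moves $\Lambda$ off $C$.

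The inverse slide moves $C$ off the original graph $\Lambda$. The descending gradient flow then carries it into any neighborhood of the union of the descending manifolds of index at most $m-2$ in a fixed sublevel set. That union is compact and $(m-2)$-thin. After a cutoff outside the sublevel set, the flow maps are slides.

*Step 2: A contraction built from one-coordinate motions.* Now let $C$ be compact and $k$-thin, with $0\le k\le m-2$. Take concentric closed chart balls $D\subset\operatorname{int}D'$ about $x^*$. By van Kampen's theorem, excision and Whitehead's theorem, $\Sigma\setminus\operatorname{int}D$ strongly deformation retracts onto $\partial D$. The track of $C\setminus\operatorname{int}D$ under this deformation is compact and misses $x^*$.

Call a vector field *straight* if it is a compactly supported multiple of the first coordinate field in a chart of $\Sigma\setminus\{x^*\}$. Write $e^{\tau Y}$ for the flow of $Y$. Finitely many straight fields span $T\Sigma$ along the track. By the implicit function theorem, nearby points of the track are joined by a composition of their flows, with times that depend continuously on the two points and vanish when the points coincide.

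Subdividing the deformation therefore gives straight fields $Y_1,\dots,Y_J$ and continuous functions $d_j$ on $C$, zero on $C\cap D$, such that the diffeomorphisms

$$\Theta_j^a=e^{d_j(a)Y_j}\circ\dots\circ e^{d_1(a)Y_1}$$

satisfy $\Theta_J^a(a)\in D$ for all $a\in C$. Approximate the $d_j$ by smooth functions on $\Sigma$, keeping $\Theta_J^a(a)\in\operatorname{int}D'$.

*Step 3: General position.* Take compactly supported fields $Y'_1,\dots,Y'_l$ that span $T\Sigma$ on a compact neighborhood of $C$. Let $p_1,\dots,p_l$ be polynomials of degree at most two on $\mathbb R^n$ that vanish at $x^*$. Put

$$F_0(a)=e^{p_l(a)Y'_l}\circ\dots\circ e^{p_1(a)Y'_1}(a),\qquad F_j(a)=\Theta_j^a(F_0(a)).$$

For small coefficients, $F_0$ is a slide and $F_J(C)\subset D'$. Also, $F_j(a)=x^*$ only for $a=x^*$.

Let $a,a',x^*$ be distinct, with $a,a'$ near $C$. The values $p_i(a)$ and $p_i(a')$ can be varied independently, so $(F_j(a),F_j(a'))$ depends submersively on the coefficients. Apply parametric transversality to each pair of the countably many maps covering $C$, restricted to such $a,a'$. For almost all small coefficients and all $j$, the set

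$$\Delta_j=\{a\in C:F_j(a)=F_j(a')\text{ for some }a'\in C\setminus\{a\}\}$$

is $(2k-m)$-thin, and is empty if $2k<m$. Fix such coefficients, and note that $2k-m\le k-2$.

*Step 4: Following the contraction by folds.* The aim is to construct compact sets $C_j$ such that $C\rightsquigarrow C_j$ and $C_j\setminus F_j(C)$ is $(k-1)$-thin. Start with $C_0=F_0(C)$.

Given $C_{j-1}$, let $E=F_{j-1}(C)$. For $\sigma\in E$ define the compact interval

$$I(\sigma)=\operatorname{conv}\{d_j(a):a\in C,\ F_{j-1}(a)=\sigma\}.$$

The map $I$ is upper semicontinuous. To extend it, take a smooth partition of unity on $\Sigma\setminus E$ in which each support has diameter at most its distance from $E$. Multiply each member by a value of $I$ at a point of $E$ nearest to its support, and sum. The extension is single-valued and smooth off $E$. It is bounded, and it is upper semicontinuous on $\Sigma$ because its values are convex. Hence

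$$C_j=\{e^{\tau Y_j}(\sigma):\sigma\in C_{j-1},\ \tau\in I(\sigma)\}$$

is compact.

An upper semicontinuous map with nonempty convex values admits continuous functions whose graphs lie arbitrarily close to its graph [24, Sec. 1.12], and these can be smoothed. For each such function $\tau$, the map $\sigma\mapsto e^{\tau(\sigma)Y_j}(\sigma)$ is a fold. These folds carry $C_{j-1}$ into any neighborhood of $C_j$. By Lemma 4, $C_{j-1}\rightsquigarrow C_j$.

The points of $C_j$ arise in three ways.

- Points of $C_{j-1}\setminus E$ are moved by a smooth map fixing $x^*$, so they contribute a $(k-1)$-thin set.
- A point $F_{j-1}(a)$ with $a\notin\Delta_{j-1}$ contributes only $F_j(a)$.
- Points of $F_{j-1}(\Delta_{j-1})$ contribute segments of flow lines. Their union is $(k-1)$-thin by Step 3.

This completes the induction on $j$. Finally, take a smooth radial map that collapses $D'$ to $x^*$ and is a uniform limit of slides. It sends $F_J(C)$ to $x^*$, so it sends $C_J$ to a compact $(k-1)$-thin set. Repeating Steps 2–4 for $k=m-2,\dots,0$ gives $C\rightsquigarrow\{x^*\}$. ∎

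### Proof of Theorem 2

That (i) implies (ii) is immediate.

*(ii) implies (iii).* Suppose that (7) fails everywhere on $\Sigma$. Then $B$ is tangent to $\Sigma$, and so is $f=-Bu_0$. Every closed-loop vector field therefore restricts to $\Sigma$. Let $C\subset\Sigma$ be compact. By (ii), one of these fields carries $C$ into an open chart ball of $\Sigma$. Cut the field off outside a neighborhood of the track of $C$. Its flow is then a diffeomorphism of $\Sigma$, and the preimage of the chart ball is a copy of $\mathbb R^m$ containing $C$. By (F4), $\Sigma\cong\mathbb R^m$.

*(iii) implies (i).* Let $\Omega$ be the closed ball of radius $\rho$ about $x^*$. The law $u_0$ gives $\Omega\rightsquigarrow\pi(\Omega)$. If $\Sigma\cong\mathbb R^m$, radial slides give $\pi(\Omega)\rightsquigarrow\{x^*\}$. Otherwise $m\ge3$ by (F1), and Lemma 5 gives the same conclusion.

Fix $\mu\in(\lambda',\lambda)$. Some maneuver carries $\Omega$ to within the tracking radius of $(x^*,u^*)$. It fixes $x^*$, so it multiplies $\|x-x^*\|$ by at most a constant. Follow it by $\ell(x;x^*,u^*)$ for long enough that the whole cycle, of length $T$, multiplies $\|x-x^*\|$ by at most $\frac12e^{-\lambda'T}$. Repeat the cycle periodically, and smooth the switches as in the proof of Theorem 1. The period map then multiplies $\|x-x^*\|$ by at most $e^{-\lambda'T}$ on $\Omega$, which proves (i). ∎

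### Proof of Corollary 1

For $m\le2$, use (F1). Now assume (5), and suppose that (7) fails everywhere. The $b_i$ restrict to Killing fields of the complete induced metric on $\Sigma$, and they span every tangent space. Killing fields of a complete metric are complete. The identity component $\mathsf G$ of the isometry group therefore acts transitively, and $\Sigma\cong\mathsf G/\mathsf K$ with $\mathsf K$ compact.

By the Cartan–Iwasawa–Malcev theorem [25], $\mathsf K$ lies in a maximal compact subgroup $\mathsf K'$, and $\mathsf G/\mathsf K'$ is diffeomorphic to a Euclidean space. So $\Sigma$ is a bundle over that space with compact fiber $\mathsf K'/\mathsf K$. Since $\Sigma$ is contractible, the fiber is a contractible compact manifold without boundary, hence a point. Thus $\Sigma\cong\mathbb R^m$. ∎

### Proof of Theorem 3

(a) Let $\tilde\theta=\hat\theta-\theta$. The closed loop is $\dot x=f+Bk_u+B\varphi^\top\tilde\theta$. By (3) and (10),

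$$\frac{d}{dt}\left(V+\tfrac12\tilde\theta^\top\Gamma^{-1}\tilde\theta\right)\le-a_3(\|e\|)+\nabla_xV^\top B\varphi^\top\tilde\theta-\tilde\theta^\top\varphi B^\top\nabla_xV=-a_3(\|e\|).$$

This gives uniform stability, boundedness of $e$ and $\tilde\theta$, and integrability of $a_3(\|e\|)$. The feedback is bounded on bounded sets uniformly in $t$, so $\dot e$ is bounded. Barbalat's lemma gives $e\to0$.

(b) Take $k_u$ from Theorem 2(i), and take $V$ from the periodic case of (F5). The basin contains $(0,x(0))$. The same computation keeps $(t\bmod T,x)$ in a compact sublevel set of $V$ and keeps $\tilde\theta$ bounded. On that set, the nominal derivative of $V$ is continuous and is negative for $x\ne x^*$. Stability and convergence follow as in (a). ∎

### Proof of Proposition 1

In the standard construction, $W=\bigcup_{i\ge0}h^i(\mathcal T)$, where $\mathcal T\subset S^3$ is a solid torus and $h$ is a diffeomorphism of $S^3$ with $\mathcal T\subset\operatorname{int}h(\mathcal T)$. In particular, $h(W)=W$. Identify $W\times\mathbb R$ with $\mathbb R^4$ by (F1), and let $s$ be the projection onto the factor $\mathbb R$. Take a closed round ball $D$ about the origin that contains $\mathcal T\times[-1,1]$.

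For large even $j$, the diffeomorphism $E(w,s)=(h^{-j}(w),2^{-j}s)$ preserves orientation and maps $D$ into its interior. Its iterates bring every point into $D$. By (F3), there is a diffeomorphism $\phi$ supported in $\operatorname{int}D$ such that $F=\phi\circ E$ is multiplication by $2^{-j}$ on $D$. The map $F$ equals $E$ outside the compact set $E^{-1}(D)$, so every $F$-orbit enters $\operatorname{int}D$.

The sequence $2^{ji}F^i$ is therefore eventually constant on each compact set. Its limit $\Psi$ is an injective local diffeomorphism. It is onto because $\Psi(F^{-i}(D))=2^{ji}D$, and it satisfies $\Psi\circ F=2^{-j}\Psi$.

Let $\eta=s\circ\Psi^{-1}$. This function has no critical points, and $\eta^{-1}(0)\cong W$. For all large $\|x\|$, $\eta(2^{-j}x)=2^{-j}\eta(x)$, and hence $\nabla\eta(2^{-j}x)=\nabla\eta(x)$. So $\nabla\eta$ takes all of its values on a compact set, which gives both bounds. ∎
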